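# Orientation Selectivity under Biased Stimuli: Who Becomes the Monopolist?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many neurons in the primary visual cortex prefer light bars of one orientation, and kittens raised among stripes develop an excess of neurons preferring the orientation that they have seen [BC70]. Von der Malsburg [Mal73] obtained such selectivity in simulations from a Hebbian rule that keeps the total synaptic strength fixed. Watanabe and Yamazaki [WY98] reduced his model to the "monopolist game", in which orientations are players and synaptic strength is money. Their main theorem (Theorem 4.2 there) says that if all $n$ players win equally often, then with probability 1 one of them eventually takes all the money.

Later work has studied how long this takes [DWY98, ATVW01, Bac07], again with equal winning probabilities. In this paper we allow arbitrary positive winning probabilities $p_1,\dots,p_n$. It is easy to see that a monopolist still emerges. The real question, which symmetry answers in the uniform case, is who it will be. We answer it for fixed $n$ and $p$, equal initial shares, and an integer total wealth $W\to\infty$, measured in units of the winner's increment.

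Our main result (Theorem 4.7) is that each possible order of bankruptcies has probability

$$(C+o(1))\,W^{-d/2}e^{-IW},\qquad 0<C<\infty .$$

The exponent $I$ is given by an explicit convex program, and $d$ is the number of inequalities of that program that are strict at the optimum. The same form therefore holds for the probability that any given player becomes the monopolist. We also solve two cases explicitly: the failure of a unique favorite (Theorem 4.8), and the success of one underdog against equally strong opponents (Theorem 4.9). For example, if $p=(3/7,3/7,1/7)$, then player 3 becomes the monopolist with probability $(C+o(1))W^{-1/2}4^{-W}$.

Our tools are the classical exponential change of measure and a local limit theorem. A power factor of this kind is known to arise when a random walk must hit a remote orthant at its vertex [PB19]. For Brownian motion hitting a cone, the power is read off from a quadratic program [DHJR18]. Those results concern one hitting event for a process with a fixed law. Here the dynamics changes at each bankruptcy, and all $n-1$ bankruptcies must be treated together.

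## 2 Von der Malsburg's Rule and the Monopolist Game

We first recall the setting of [WY98] and what is known about it.

### Updating Rule

There is one player for each orientation. At each step one player is drawn as the winner, which represents the presentation of a stimulus. Under *von der Malsburg's rule* the winner receives $c_{\rm inc}$, and this amount is collected in equal parts from all surviving players, the winner included. A player whose money is used up is *bankrupt*. He may still be drawn, but then nothing happens.

### Earlier Results

Domingo, Watanabe and Yamazaki [DWY98] proposed an estimate for the expected duration of the uniform game. Amano, Tromp, Vitányi and Watanabe [ATVW01] and Bach [Bac07] proved bounds on it. Adjei, Krishnan and Mossel [AKM24] showed that a closely related fair game takes quadratic time. Diaconis and Ethier [DE22] studied the order of bankruptcies in a fair game with pairwise bets.

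For two players with unequal probabilities, the game is the classical ruin problem [Fel68]. Rocha and Stern [RS99] considered $n$ players with unequal probabilities, but their game stops at the first ruin. We know of no earlier asymptotics for the winner of the biased game with $n\ge3$ played to the end.

## 3 Our Mathematical Model: Biased Monopolist Game

We take $c_{\rm inc}=1$ and assume that the total wealth $W$ is a positive integer.

### Biased Monopolist Game

**Rule:** Each of $n\ge2$ players starts with wealth $w_i=W/n$. At each step, independently, player $i$ wins with probability $p_i>0$. If the winner is one of $m$ survivors, then he receives 1 and every survivor pays $1/m$.

**Goal:** The game ends when only one survivor, the *monopolist*, is left.

We write $N_i$ for the number of wins of player $i$ so far.

### Rankings

The outcome of the game is a *ranking* $\sigma$. Here $\sigma(1)$ is the monopolist, $\sigma(2)$ is the last player to go bankrupt, and $\sigma(n)$ is the first. Players who go bankrupt at the same step are ordered by independent uniform marks, drawn once before the game. Let $P_W(\sigma)$ be the probability of the ranking $\sigma$.

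### Exponents of a Ranking

For a positive vector $x$, let

$$\rho_m(x)=\frac{(x_1+\dots+x_m)/m}{(x_1\cdots x_m)^{1/m}} .$$

Given $\sigma$, put $p^\sigma=(p_{\sigma(1)},\dots,p_{\sigma(n)})$ and consider the following program over positive vectors $x$:

$$\text{maximize } x_1\quad\text{subject to}\quad \prod_i x_i=\prod_i p_i,\qquad \rho_m(x)\le\rho_m(p^\sigma)\quad(2\le m\le n).\tag{1}$$

It is a convex program in the variables $\log x_i$, and we show below that it has a unique solution $q$. Call $m$ *slack* if $\rho_m(q)<\rho_m(p^\sigma)$. Define

$$I(\sigma)=\log\frac{q_1}{p_{\sigma(1)}},\qquad d(\sigma)=\text{the number of slack indices}.$$

Since $p^\sigma$ is feasible, $I(\sigma)\ge0$.

## 4 Analysis of von der Malsburg's Rule

We first show that $q$ is a vector of winning probabilities that decreases along the ranking. We then compare the game with the *$q$-game*, in which $q$ replaces $p$. Each slack index will force two bankruptcies of the $q$-game to be nearly simultaneous, at the cost of a factor $W^{-1/2}$.

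### Basic Facts

**Proposition 4.1.** For every $p$ the following hold.

(a) No wealth becomes negative, and the total remains $W$. If $S$ is the set of survivors before a step, then both before and after that step

$$|S|\,w_i=W-\sum_{l\in S}(N_l-N_i)\qquad(i\in S).\tag{2}$$

(b) A monopolist emerges with probability 1.

(c) With probability tending to 1 as $W\to\infty$, player $i$ is ranked above player $l$ whenever $p_i>p_l$.

**Proof.** (a) Survivors have paid the same amounts, so $w_l-w_i=N_l-N_i$. This gives (2) as long as the total is $W$. By (2), $|S|w_i$ is a positive integer before a step, and the step lowers it by at most 1. Thus bankruptcy occurs at wealth exactly 0, and the total is preserved.

(b) From any state, $nW$ consecutive wins of one survivor end the game. This has probability at least $(\min_i p_i)^{nW}$.

(c) By (2), nobody goes bankrupt before step $W$, and a player who goes bankrupt has the fewest wins in $S$. By the strong law of large numbers, with probability tending to 1 we have $N_i>N_l$ from step $W$ on whenever $p_i>p_l$. $\square$

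We use two standard facts. The first is the Karush–Kuhn–Tucker theorem.

**Proposition 4.2.** [BV04, Section 5.5] Let $f$ be linear and let finitely many $g_m$ be convex and differentiable on a Euclidean space. Suppose that some point has $g_m<c_m$ for all $m$. If $u$ maximizes $f$ subject to $g_m\le c_m$, then $\nabla f(u)=\sum_m\kappa_m\nabla g_m(u)$, where $\kappa_m\ge0$, and $\kappa_m=0$ whenever $g_m(u)<c_m$.

The second is a local limit theorem, which we prove in the form needed.

**Proposition 4.3.** Let finitely many fixed vectors $v$ generate a full-rank lattice $\Lambda\subset\mathbb R^D$ of covolume $V$. Let $\zeta=\sum_v v\,\Pi_v$, where the $\Pi_v$ are independent Poisson variables with means $\lambda_v=O(W)$. Suppose that the vectors with $\lambda_v=\Omega(W)$ span $\mathbb R^D$.

(a) $\max_x\Pr\{\zeta=x\}=O(W^{-D/2})$.

(b) If all $\lambda_v=\Omega(W^{2/5})$, then $\Pr\{\zeta=x\}=Vg_\zeta(x)+O(W^{-(D+1)/2})$ uniformly in $x\in\Lambda$. Here $g_\zeta$ is the Gaussian density with the mean and covariance of $\zeta$.

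**Proof.** (a) Choose $D$ linearly independent vectors with means $\Omega(W)$, and condition on the other variables. Each chosen variable must then take one prescribed value, which has probability $O(W^{-1/2})$.

(b) After a linear change of coordinates, $\Lambda=\mathbb Z^D$. The characteristic function $\chi$ of $\zeta$ satisfies

$$|\chi(\xi)|=\exp\Big(-\sum_v\lambda_v(1-\cos\xi\cdot v)\Big).$$

In a small fixed neighborhood of 0, both $|\chi|$ and the modulus of its Gaussian counterpart are at most $e^{-cW|\xi|^2}$, and the two exponents differ by $O(W|\xi|^3)$. Hence the difference of the two functions has integral $O(W^{-(D+1)/2})$ there. On the rest of $[-\pi,\pi]^D$, some $\xi\cdot v$ is bounded away from $2\pi\mathbb Z$, so $|\chi|\le e^{-cW^{2/5}}$. The Gaussian counterpart has an exponentially small integral outside the neighborhood. Fourier inversion finishes the proof. $\square$

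### Changing the Winning Probabilities

Fix a ranking, and rename the players so that it is the identity. Write $I$ and $d$ for its exponents. Let $r$ be the largest index with $p_1=\dots=p_r$.

**Proposition 4.4.** Program (1) has a unique solution $q$, and $\sum_i q_i=1$. If $r=n$, then $q=p$. Otherwise

$$q_1=\dots=q_r>q_{r+1}\ge\dots\ge q_n,$$

and every slack index $m$ satisfies $r<m<n$ and $q_m=q_{m+1}$.

**Proof.** Given the product constraint, the constraint for $m=n$ says that $\sum_i x_i\le1$. Thus the feasible set is compact, and a solution $q$ exists. The constraints with $m\le r$ say that $x_1=\dots=x_r$, and they are never slack. This settles the case $r=n$.

Let $r<n$ and $u_i=\log x_i$. On the subspace $u_1=\dots=u_r$, we maximize

$$f(u)=\frac1r\sum_{i\le r}u_i-\frac1n\sum_{i\le n}u_i$$

subject to upper bounds on the convex functions $g_m=m\log\rho_m$, $m>r$. All these functions are unchanged when a constant is added to every coordinate, so the product constraint may be dropped. The point $u=0$ is strictly feasible, because $\rho_m(p)>1$ for $m>r$.

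Apply Proposition 4.2 on this subspace. All the gradients in $\mathbb R^n$ have equal first $r$ coordinates, so the resulting identity holds coordinatewise. With $A_m=(q_1+\dots+q_m)/m$, it reads

$$\frac{\mathbf 1\{i\le r\}}{r}=\frac1n+\sum_{m\ge\max(i,r+1)}\kappa_m\Big(\frac{q_i}{A_m}-1\Big)\qquad(1\le i\le n).$$

The equation for $i=n$ gives $\kappa_n>0$. Hence $n$ is not slack, and $\sum_i q_i=1$. For $i>r$, put $B_i=\sum_{m\ge i}\kappa_m/A_m>0$. Subtracting consecutive equations gives

$$(q_r-q_{r+1})B_{r+1}=\frac1r,\qquad (q_i-q_{i+1})B_{i+1}=\kappa_i\Big(1-\frac{q_i}{A_i}\Big)\quad(r<i<n).$$

So $q_r>q_{r+1}$. If $q_1\ge\dots\ge q_i$, then $q_i\le A_i$, and hence $q_i\ge q_{i+1}$. This proves monotonicity by induction. If $i$ is slack, then $\kappa_i=0$, so $q_i=q_{i+1}$.

Finally, the coordinatewise geometric mean of two different solutions would be a solution with sum less than 1, which we have excluded. $\square$

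Let $z_m=\rho_m(q)/\rho_m(p)\le1$, so that $z_m<1$ exactly for slack $m$. Let $T_m$ be the number of steps that begin with exactly $m$ survivors and are won by a survivor. Let $\mathcal E$ be the event that the ranking is the identity.

**Proposition 4.5.** For every $W$,

$$P_W(\mathrm{id})=e^{-IW}Z_W,\qquad\text{where}\quad Z_W=\mathrm E_q\Big[\mathbf 1_{\mathcal E}\prod_{m=2}^n z_m^{T_m}\Big].$$

**Proof.** Ignore the steps won by bankrupt players. On $\mathcal E$, whenever there are $m$ survivors, they are $1,\dots,m$. Put $\eta_i=\log(q_i/p_i)$ and $\bar\eta_m=(\eta_1+\dots+\eta_m)/m$. A win of player $i$ then has likelihood ratio

$$\frac{p_i/(p_1+\dots+p_m)}{q_i/(q_1+\dots+q_m)}=z_m\,e^{-(\eta_i-\bar\eta_m)} .$$

The number $\eta_i-\bar\eta_m$ is exactly the change of $\sum_l\eta_lw_l$ in this step. This sum starts at 0, because $\sum_l\eta_l=0$, and it ends at $\eta_1W=IW$. Multiply over the steps, and sum over the finite histories and marks that make up $\mathcal E$. $\square$

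### The Cost of Nearly Simultaneous Bankruptcies

**Proposition 4.6.** There is a constant $C\in(0,\infty)$ such that $Z_W=(C+o(1))W^{-d/2}$.

**Proof.** If $r=n$, then $Z_W=1/n!$ by symmetry. Let $r<n$. We run the $q$-game in continuous time, taking the $N_i(t)$ to be independent Poisson processes of rates $q_i$. Implied constants depend only on $p$, and $W$ is large. A quantity is *negligible* if it is $O(W^{-A})$ for every $A$. Fix $z\in(0,1)$ with $z_m\le z$ for all slack $m$.

Let $\mathcal E'$ be the event that $\sigma(m)=m$ for all $m>r$, and let $G=\mathbf 1_{\mathcal E'}\prod_m z_m^{T_m}$. Players $1,\dots,r$ are exchangeable, so $Z_W=\mathrm E[G]/r!$.

*Step 1: one auxiliary game for each cluster.* Divide $\{r+1,\dots,n\}$ into consecutive intervals $K_1,\dots,K_h$, called *clusters*, so that $m$ and $m+1$ are in the same cluster exactly when $m$ is slack. With $D=n-r$, we have $D-h=d$. Write $K_s=\{a_s+1,\dots,b_s\}$. All players of a cluster have the same rate. Put

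$$\mu_s=\sum_{l\le b_s}(q_l-q_{b_s})>0,\qquad t_s=W/\mu_s .$$

Then $t_1\ge\dots\ge t_h\ge W$, and clusters with equal rates have equal $t_s$. Define a vector $Y^s(t)$ by

$$Y^s_i(t)=W-\sum_{l\le b_s}\big(N_l(t)-N_i(t)\big)\qquad(i\in K_s).$$

Each coordinate has mean $W-\mu_st$. Let $\mathbf 1$ be the all-one vector. The jumps of $Y^s$ are $-\mathbf 1$ and $-\mathbf 1+b_se_i$ for $i\in K_s$. They generate a full-rank lattice $\Lambda_s$, which contains $Y^s(t)$.

*Game $s$* is played by $1,\dots,b_s$ alone, with $W/b_s$ each, using the same wins and marks as the true game. Players $1,\dots,a_s$ are never removed and may go into debt. Let $\alpha_s$ and $\beta_s$ be the times of the first and last bankruptcy in $K_s$ in this game. Up to time $\alpha_s$, the wealth vector of $K_s$ is $Y^s/b_s$.

If game $s$ eliminates $K_s$ in the order $b_s,\dots,a_s+1$, define its *weight* as

$$F_s=\prod_{a_s<m<b_s}z_m^{T_m},$$

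with $T_m$ counted in game $s$. Otherwise put $F_s=0$.

Suppose that $\mathcal E'$ holds. Up to the first bankruptcy in $K_s$ in the true game,

$$Y_i^s=b_sw_i+\sum_{l>b_s}w_l .$$

Thus $Y^s$ has positive coordinates before that bankruptcy, and at that bankruptcy the last sum is zero. So the two games agree from $\alpha_s$ to $\beta_s$. Hence

$$G=F_1\cdots F_h\quad\text{and}\quad\alpha_1\ge\dots\ge\alpha_h\qquad\text{on }\mathcal E'.\tag{3}$$

*Step 2: localizing the weights.* Put $\varepsilon=1/(100n)$ and $L=\lceil W^{3\varepsilon}\rceil$. Let $\mathcal T$ be the event that

$$|N_i(t)-N_i(u)-q_i(t-u)|\le W^{\varepsilon}\sqrt{1+t-u}\qquad(1\le i\le n,\ 0\le u\le t\le2t_1).$$

By Chernoff's bound at integer times and monotonicity, its complement has negligible probability. On $\mathcal T$ we have $\alpha_s=t_s+O(W^{1/2+\varepsilon})$. Let $J_s$ be the set of integers $j$ with $|j-t_s|\le W^{1/2+2\varepsilon}$.

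For $y\in\Lambda_s$ and an integer $j\ge L$, start game $s$ at time $j$ with wealth vector $y/b_s$ on $K_s$. Let $\varphi_s(y,j)$ be its weight if the following three conditions hold, and 0 otherwise.

1. The *window* $(j-L,j+L]$ contains at most $3L$ wins.
2. The first bankruptcy occurs in $(j,j+1]$, and the last occurs by time $j+L$.
3. The vector $y+Y^s(u)-Y^s(j)$ has positive coordinates for all $u\in[j-L,j]$.

This variable depends only on the wins in the window and the marks of $K_s$. By the first two conditions, it vanishes unless $|y|=O(L)$, where $|\cdot|$ is the maximum norm. Put $\Phi_s(j)=\varphi_s(Y^s(j),j)$.

On $\mathcal T$, condition 1 holds for $j\in J_s$. Also, for $u\le j-L$,

$$Y_i^s(u)-Y^s_i(j)\ge\mu_s(j-u)-O\big(W^\varepsilon\sqrt{j-u}\big)>0 .$$

So condition 3 with $y=Y^s(j)$ is equivalent to $\alpha_s>j$. Therefore

$$\Phi_s(j)=F_s\,\mathbf 1\{j<\alpha_s\le j+1,\ \beta_s\le j+L\}\qquad\text{on }\mathcal T,\ j\in J_s.\tag{4}$$

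If instead $j<\alpha_s\le j+1$ and $\beta_s>j+L$, then on $\mathcal T$ player 1 wins at least $q_1L/2$ times between $\alpha_s$ and $\beta_s$. In that case $F_s\le z^{q_1L/2}$ is negligible.

*Step 3: comparison with the true game.* For $\mathbf j\in J_1\times\dots\times J_h$, write $\Phi(\mathbf j)=\prod_s\Phi_s(j_s)$. Let $\mathcal J$ consist of those $\mathbf j$ with $j_s-j_{s+1}\ge W^{2/5}$ for all $s<h$. Let $\mathcal J'$ consist of those with $0\le j_s-j_{s+1}<W^{2/5}$ for some $s<h$. We claim that on $\mathcal T$,

$$\sum_{\mathbf j\in\mathcal J}\Phi(\mathbf j)\ \le\ G\ \le\sum_{\mathbf j\in\mathcal J\cup\mathcal J'}\Phi(\mathbf j)+z^{q_1L/2}.\tag{5}$$

The upper bound follows from (3) and Step 2. By (4), at most one $\Phi(\mathbf j)$ is nonzero. For the lower bound it thus suffices to show that $\mathcal T$, $\mathbf j\in\mathcal J$ and $\Phi(\mathbf j)>0$ together imply $\mathcal E'$.

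We first show that for $i\le a_s$ and $l\in K_s$,

$$N_i(t)>N_l(t)\quad\text{for}\quad\begin{cases}W/2\le t\le2t_1,&\text{if }q_i>q_l,\\ |t-t_s|\le W^{1/2+2\varepsilon},&\text{if }q_i=q_l.\end{cases}\tag{6}$$

The first case is immediate from $\mathcal T$. In the second case, transitivity allows us to assume that $i\in K_{s-1}$. We have

$$Y^{s-1}_i-Y^s_l=a_s(N_i-N_l)+\frac1{b_s}\sum_{k\in K_s}(Y_k^s-Y_l^s).$$

At time $j_s$, all coordinates of $Y^s$ are $O(L)$. On the other hand, $Y_i^{s-1}(j_s)\ge\mu_{s-1}W^{2/5}/2$, because this coordinate has drift $-\mu_{s-1}$ and is still positive at time $j_{s-1}$. Hence $N_i-N_l=\Omega(W^{2/5})$ at time $j_s$. Over the range of times in question, this difference varies by only $O(W^{1/4+2\varepsilon})$. This proves (6).

Now put $\beta_{h+1}=0$, and argue by descending induction on $s$. Suppose that the survivors of the true game at time $\beta_{s+1}$ are $1,\dots,b_s$. Since $\beta_{s+1}<\alpha_s$, the true game and game $s$ are then in the same state, by (2). They continue to agree through time $\beta_s$, unless some $i\le a_s$ goes bankrupt at a time $t\le\beta_s$.

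Consider the first such time. By (2) at least $W$ wins have occurred, so $t\ge W/2$. Some $l\in K_s$ survives until just before $t$, so $N_i(t)\le N_l(t)$. By (6), $q_i=q_l$. The set $S$ of survivors just before $t$ lies between $\{1,\dots,a_s\}$ and $\{1,\dots,b_s\}$. Thus $\sum_{k\in S}(N_k-N_i)$ has drift $\mu_s$, and by (2) it equals $W$ at time $t$. This forces $t=t_s+O(W^{1/2+\varepsilon})$, contradicting (6).

So the true game eliminates $K_s$ in the required order, and leaves exactly $1,\dots,a_s$. This completes the induction and proves (5).

*Step 4: the local constants.* The sum $\gamma_s(L)=\sum_{y\in\Lambda_s}\mathrm E\,\varphi_s(y,j)$ does not depend on $j$. We show that it converges to some $\gamma_s\in(0,\infty)$ as $L\to\infty$.

Extend the Poisson processes to negative times and take $j=0$. For each $y$, the variable $\varphi_s(y,0)$ converges almost surely: condition 1 eventually holds, and the other two are monotone in $L$.

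Let $M$ be the number of wins in $(0,1]$. If $\varphi_s(y,0)\ne0$, then the richest player of $K_s$ must lose $|y|/b_s$, which takes at least $|y|/b_s$ steps. At most $M$ of these occur up to the first bankruptcy, and each later one contributes a factor at most $z$. Hence

$$\varphi_s(y,0)\le z^{|y|/b_s-M}.$$

The expectation of the right side is summable over $y$. Dominated convergence gives a finite limit $\gamma_s$.

For positivity take $y=\mathbf 1$. With positive probability, the only win in $(0,1]$ is by player 1 and the marks are in the required order. Then all of $K_s$ goes bankrupt at once, with weight 1. Independently, condition 3 holds on all of $(-\infty,0]$ with positive probability. Indeed, in reversed time each coordinate has positive drift and so is almost surely bounded below, and an initial run of wins by player 1 raises all coordinates as much as we wish.

*Step 5: summation.* Let $\mathbf Y=(Y^s(j_s))_{s\le h}$, a point of $\Lambda=\Lambda_1\times\dots\times\Lambda_h\subset\mathbb R^D$. Let $V$ be the covolume of $\Lambda$.

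The $n$ jump vectors by which early wins change $\mathbf Y$ span $\mathbb R^D$. To see this, note that the jump vectors of players $r+1,\dots,n$ form a block triangular matrix. Its diagonal blocks are $b_s\,\mathrm{Id}-\mathbf 1\mathbf 1^{\top}$, which are invertible because $|K_s|<b_s$.

Apply Proposition 4.3(a) to the wins before time $t_h/2$. Since $\Phi(\mathbf j)\ne0$ requires $|\mathbf Y|=O(L)$, we get $\mathrm E\,\Phi(\mathbf j)=O(L^DW^{-D/2})$. Also $|\mathcal J'|=O(W^{(h-1)(1/2+2\varepsilon)+2/5})$. Therefore

$$\sum_{\mathbf j\in\mathcal J'}\mathrm E\,\Phi(\mathbf j)=O\big(W^{-d/2-1/10+5n\varepsilon}\big)=o(W^{-d/2}).\tag{7}$$

Now let $\mathbf j\in\mathcal J$, so that the $h$ windows are disjoint. Condition on the marks and on the wins in these windows. When condition 1 holds for every window,

$$\mathbf Y=W\mathbf 1+\zeta+(\text{a known element of }\Lambda\text{ of size }O(L)),$$

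where $\zeta$ is the contribution of the wins outside the windows.

Classify those wins by player and by the interval $(j_{s+1},j_s]$ containing them, where $j_{h+1}=0$. Each class has mean $\Omega(W^{2/5})$, and the classes with $s=h$ have means $\Omega(W)$. A win in $(j_{s+1},j_s]$ affects only the blocks $1,\dots,s$ of $\mathbf Y$, and its possible effects on block $s$ generate $\Lambda_s$. By induction on $s$, the jump vectors generate $\Lambda$. Thus Proposition 4.3(b) applies to $\zeta$.

Put $u_s=(t_s-j_s)/\sqrt W$ and $x(u)=(\mu_1u_1\mathbf 1,\dots,\mu_hu_h\mathbf 1)$. The mean of $W\mathbf 1+\zeta$ is $\sqrt W\,x(u)+O(L)$. Since $j_s=W/\mu_s+O(W^{1/2+2\varepsilon})$, its covariance is $W\Sigma+O(W^{1/2+2\varepsilon})$ for a fixed matrix $\Sigma$. This matrix is positive definite by the spanning property above.

Let $g$ be the centered Gaussian density with covariance $\Sigma$. Every $y\in\Lambda$ with $|y|=O(L)$ then has conditional probability

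$$VW^{-D/2}\big(g(x(u))+O(W^{-1/2+3\varepsilon})\big)$$

of being the value of $\mathbf Y$. Summing over $y$ and using the independence of the windows, we obtain

$$\mathrm E\,\Phi(\mathbf j)=VW^{-D/2}\big(g(x(u))+O(W^{-1/2+3\varepsilon})\big)\prod_s\gamma_s(L).$$

As $|\mathcal J|=O(W^{h/2+2h\varepsilon})$, the error terms add up to $o(W^{-d/2})$. The main terms form a Riemann sum of mesh $W^{-1/2}$ over the nonempty open cone

$$U=\{u\in\mathbb R^h:\ u_s<u_{s+1}\text{ whenever }\mu_s=\mu_{s+1}\}.$$

The complement of $\mathcal T$ contributes negligibly to the expectations in (5), since each expression there is bounded by a polynomial in $W$. Together with (7), this gives

$$W^{d/2}Z_W\ \longrightarrow\ C=\frac{V\gamma_1\cdots\gamma_h}{r!}\int_Ug(x(u))\,du\in(0,\infty).\qquad\square$$

### General Winning Probabilities

We return to the original names of the players.

**Theorem 4.7.** Fix $n\ge2$ and positive winning probabilities $p$. Under von der Malsburg's rule with equal initial shares and integer total wealth $W$, a monopolist emerges with probability 1. Moreover, the following hold.

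(a) For every ranking $\sigma$ and every $W$, we have $P_W(\sigma)\le e^{-I(\sigma)W}$. There is a constant $C(\sigma)\in(0,\infty)$ such that, as $W\to\infty$,

$$P_W(\sigma)=(C(\sigma)+o(1))\,W^{-d(\sigma)/2}e^{-I(\sigma)W}.$$

(b) For a player $j$, let $I_j$ be the minimum of $I(\sigma)$ over the rankings with $\sigma(1)=j$. Let $d_j$ be the minimum of $d(\sigma)$ over those attaining $I_j$. Then for some $C_j\in(0,\infty)$,

$$\Pr\{j\text{ is the monopolist}\}=(C_j+o(1))\,W^{-d_j/2}e^{-I_jW}.$$

We have $I_j=0$ if and only if $p_j=\max_ip_i$.

**Proof.** Emergence is Proposition 4.1(b). Part (a) follows from Propositions 4.5 and 4.6 and from $Z_W\le1$. Summing over rankings gives the formula in (b).

If $I(\sigma)=0$, then $p^\sigma$ solves (1), so it is nonincreasing by Proposition 4.4. Conversely, if $p^\sigma$ is nonincreasing, then $P_W(\sigma)$ has a positive limit by Proposition 4.1(c) and symmetry, so $I(\sigma)=0$. This proves the last assertion. $\square$

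When $d(\sigma)=0$ the constant is explicit. In that case $Z_W=\Pr_q\{\mathcal E\}$, so Proposition 4.1(c) gives $C(\sigma)=1/(m_1!\,m_2!\cdots)$, where $m_1,m_2,\dots$ are the multiplicities of the distinct values in $q$.

### One Favorite

Suppose that $p_1>p_2\ge\dots\ge p_n$. For $1\le k<n$, let

$$H_k(\theta)=p_1(e^{-k\theta}-1)+(p_2+\dots+p_{k+1})(e^\theta-1).$$

This function is convex, vanishes at 0 with negative slope, and tends to infinity. So it has a unique positive zero $\theta_k$.

**Theorem 4.8.** Let $\theta=\min_k\theta_k$, and let $\nu$ be the number of $k$ attaining the minimum. Then

$$\Pr\{1\text{ is not the monopolist}\}=(\nu+o(1))\,e^{-\theta W}.$$

If the minimizer $k$ is unique, then conditionally on this event, the players ranked above 1 are exactly $2,\dots,k+1$ with probability tending to 1. For every $n$ and $W$, the failure probability is at most $(p_2/p_1)^{W/n}$.

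**Proof.** Let $S\subseteq\{2,\dots,n\}$ have size $k\ge1$, and let $\mathcal E_S$ be the event that $S$ is the set of players ranked above 1. Define $\theta_S$ like $\theta_k$, using $\sum_{l\in S}p_l$ in place of $p_2+\dots+p_{k+1}$. Then $\theta_S\ge\theta_k$, with equality only if these two sums are equal.

Put $\tilde p_1=p_1e^{-k\theta_S}$, put $\tilde p_l=p_le^{\theta_S}$ for $l\in S$, and put $\tilde p_l=p_l$ otherwise. This is a probability vector. On $\mathcal E_S$, when player 1 goes bankrupt,

$$\sum_{l\in S}(N_l-N_1)=\sum_{l\in S}w_l=W .$$

Comparing likelihoods up to that step gives

$$\Pr\nolimits_p\{\mathcal E_S\}=e^{-\theta_SW}\Pr\nolimits_{\tilde p}\{\mathcal E_S\}.$$

Thus only sets with $\theta_S=\theta$ contribute to the leading term.

Let $k$ be a minimizer, and put $H_0=0$. Then $H_k(\theta)=0$ and $H_m(\theta)\le0$ for all $m$. Since

$$H_m(\theta)-H_{m-1}(\theta)=(e^\theta-1)(p_{m+1}-p_1e^{-m\theta}),$$

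we obtain

$$p_{k+1}\ge p_1e^{-k\theta},\qquad\text{and}\qquad p_{k+2}\le p_1e^{-(k+1)\theta}\ \text{ if }k+1<n.\tag{8}$$

In particular $p_{k+1}>p_{k+2}$ when $k+1<n$. So $S=\{2,\dots,k+1\}$ is the only set of size $k$ with $\theta_S=\theta$. For this set, (8) gives $\tilde p_l>\tilde p_1$ for $l\in S$, and $\tilde p_l<\tilde p_1$ for $l>k+1$. By Proposition 4.1(c), $\Pr_{\tilde p}\{\mathcal E_S\}\to1$. This proves the first two assertions.

For the last one, put $R=p_2/p_1$. When player 1 is among $m$ survivors, the expected relative change of $R^{w_1}$ in one step is at most

$$p_1(R^{1-1/m}-1)+(m-1)p_2(R^{-1/m}-1)=p_1\big(mR^{1-1/m}-1-(m-1)R\big).$$

This is nonpositive by the inequality of arithmetic and geometric means. So $R^{w_1}$ is a bounded supermartingale, and $w_1$ reaches 0 with probability at most $R^{W/n}$. $\square$

If $p_2=\dots=p_n$, then (8) forces $k=n-1$. So when the favorite fails, he is almost always ranked last. For $p=(1/2,1/4,1/4)$, his failure probability is asymptotic to $((1+\sqrt5)/2)^{-W}$. Against just one of these opponents, with the same total wealth, it would be asymptotic to $2^{-W}$.

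### One Underdog

Proposition 4.4 gives $d(\sigma)\le n-2$. This bound is attained for every $n$.

**Theorem 4.9.** Suppose that $p_1=\dots=p_{n-1}>p_n$. Let $\lambda$ be the unique root greater than 1 of $p_n\lambda^{n-1}+(n-1)p_1/\lambda=1$. Then for some $C\in(0,\infty)$,

$$\Pr\{n\text{ is the monopolist}\}=(C+o(1))\,W^{-(n-2)/2}\lambda^{-(n-1)W}.$$

**Proof.** Every ranking with $\sigma(1)=n$ has $p^\sigma=(p_n,p_1,\dots,p_1)$. Put

$$q=(p_n\lambda^{n-1},\,p_1/\lambda,\dots,p_1/\lambda).$$

The left side of the equation for $\lambda$ is strictly convex, and it equals 1 with negative slope at $\lambda=1$. So the root exists and is unique. The slope at the root is positive, which means that $q_1>q_2$.

If $x$ is feasible for (1) and $x_1=p_ny^{n-1}$, then the inequality of arithmetic and geometric means gives

$$1\ge\sum_ix_i\ge p_ny^{n-1}+(n-1)p_1/y .$$

Hence $y\le\lambda$. Since $q$ and $p^\sigma$ have the same sum and product, it remains only to show that $\rho_m(q)<\rho_m(p^\sigma)$ for $2\le m<n$.

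Put $A=q_1/q_2>1$ and $B=p_n/p_1<1$, and define

$$\psi(y)=\log(1+y(A-1))-\log(1-y(1-B))-y\log(A/B)\qquad(0\le y\le1).$$

Then $\psi(1/m)=\log\rho_m(q)-\log\rho_m(p^\sigma)$, and $\psi$ vanishes at $0$, $1/n$ and $1$. The derivative $\psi'$ is strictly convex. By Rolle's theorem it has one zero in $(0,1/n)$ and one in $(1/n,1)$. It is negative between them and positive after the second. Therefore $\psi<0$ on $(1/n,1)$.

Thus $q$ solves (1), with $d(\sigma)=n-2$ and $I(\sigma)=(n-1)\log\lambda$. Apply Theorem 4.7. $\square$

For $p=(3/7,3/7,1/7)$ we have $\lambda=2$, which gives the example in the introduction.

## Conclusion

We have extended the monopoly theorem of [WY98] to arbitrary positive winning probabilities. For fixed $n$ and $p$, equal initial shares and integer $W\to\infty$, we have also found the asymptotic probability of every monopolist and of every order of bankruptcies. In terms of the game, von der Malsburg's rule selects a most frequent orientation, with an error probability that is exponentially small in the ratio of total synaptic strength to growth rate.

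Some questions remain. When $d(\sigma)>0$, our constant involves the quantities $\gamma_s$, which we have not evaluated in closed form. The exponent $I_j$ is a minimum over $(n-1)!$ convex programs, and we do not know whether it can be approximated in polynomial time in general. Sharp asymptotics for unequal initial shares, or for $n$ growing with $W$, are also left open.
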